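\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{conjecture}{Conjecture}
\newtheorem{remark}{Remark}

\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\RR{\mathbb{R}}
\def\cC{\mathcal{C}}
\def\cP{\mathcal{P}}
\def\cB{\mathcal{B}}
\def\one{\mathbf{1}}
\def\ph{\varphi}
\def\ep{\epsilon}
\def\eqdef{\triangleq}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Broadcasting on trees near a discontinuous threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A uniform $q$-ary symbol is sent down a tree whose edges are symmetric channels with second eigenvalue $\lambda\in[0,1]$. For $q\ge5$ the reconstruction threshold $\lambda_c$ of a regular tree lies below the Kesten-Stigum bound, and no formula is known for it or for the limiting channel. We study the critical behavior at such thresholds, on regular and bounded-degree Galton-Watson trees. The mutual information jumps at $\lambda_c$, and we prove that only two things can then happen. In the first case, the information exceeds its critical value by $K\sqrt\tau$ at $\lambda_c+\tau$, converges in the depth $h$ at rate $K/(\omega h)$ at $\lambda_c$, and stays on a plateau of length $\pi/(\omega\sqrt\tau)$ at $\lambda_c-\tau$, all to leading order. In the second, degenerate case, all three quantities are of larger order. We show that the first case holds on $d$-ary trees when $q$ is large and $d$ is large in terms of $q$. For every $q\ge5$ and $d\ge2$, it also holds for almost every offspring law on $\{0,\dots,D\}$ close to that of the $d$-ary tree, provided $D$ is large. We do not exclude the degenerate case for every individual regular tree.
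\end{abstract}

\section{Introduction}
We study broadcasting on trees (BOT) over the alphabet $[q]$. The tree is a Galton-Watson tree whose offspring law $p$ has mean $d>1$ and belongs to $\cP_D$, the simplex of laws on $\{0,\dots,D\}$. The $d$-ary tree is the case $p_d=1$. The root carries a uniform symbol $X_0$. Independently along each edge, the child keeps the symbol of its parent with probability $\lambda$, and otherwise draws a new uniform symbol. This is the ferromagnetic Potts model. The observer sees the tree and the symbols $X_{L_h}$ at depth $h$. Put
\[
I_h(\lambda)=I(X_0;X_{L_h}\mid\text{tree}),\qquad I(\lambda)=\lim_{h\to\infty}I_h(\lambda),\qquad
\lambda_c=\inf\{\lambda\in[0,1]:I(\lambda)>0\}.
\]

The Kesten-Stigum bound \cite{KS} says that $d\lambda_c^2\le1$. Equality holds for $q=2$ \cite{BRZ,EKPS}. It also holds on regular trees for $q=3,4$: see \cite{Sly,MSS} for large $d$, and the recent preprints \cite{OAI3,OAI4} for all $d$. In contrast, Sly \cite{Sly} proved that
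\begin{equation}\label{eq:adm}
d\lambda_c^2<1
\end{equation}
on the $d$-ary tree for all $q\ge5$ and $d\ge2$. For a given $q$, we call $p$ \emph{admissible} if \eqref{eq:adm} holds.

Gu, Roozbehani and Polyanskiy \cite{GRP} asked for the critical exponents of BOT. For $q=2$ they used channel comparison to bound $I(\lambda_c+\tau)$ between two multiples of $\tau$, and they conjectured the exact behavior. Their conjectures were proved by Yu and Polyanskiy \cite{YP}; see also \cite{JKLM}. These arguments expand belief propagation (BP) around the useless channel. As remarked in \cite{GRP}, such an expansion cannot reach the threshold when $q\ge5$.

For $q\ge5$ the threshold is the tree counterpart of the dynamical glass transition \cite{MM}. Statistical physics predicts that BP undergoes a saddle-node bifurcation there, so that a jump is followed by a square-root singularity and the correlation length diverges with exponent $1/2$ \cite{MM,MS,RSZ}. This is easy to verify when the recursion closes on one scalar, as in bootstrap percolation \cite{CLR}. For the Potts model the recursion acts on probability measures, and neither $\lambda_c$ nor the critical fixed point is explicit. We know of no earlier rigorous result on these exponents at finite degree.

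This paper makes three contributions.
\begin{enumerate}
\item For every admissible $p$ we reduce BP near $\lambda_c$ to the scalar recursion $x\mapsto x+a\tau-bx^2$, with $a>0$ and $b\ge0$. This gives one-sided bounds on the exponents in all cases, and sharp asymptotics when $b>0$.
\item We prove that $b>0$ on regular trees with a large alphabet and a large degree.
\item We prove that $b>0$ after a generic small perturbation of any admissible offspring law.
\end{enumerate}

Write $I_c=I(\lambda_c)$. For $0<\ell<I_c$ and $\tau>0$, the length of the plateau below the threshold is
\[
H_\ell(\tau)=\min\{h: I_h(\lambda_c-\tau)\le I_c-\ell\}.
\]

\begin{theorem}\label{thm:main}
Let $p\in\cP_D$ be admissible. Then $I_c>0$, and exactly one of the following holds.

(a) (Square-root case.) There are $K,\omega\in(0,\infty)$ such that, as $\tau\downarrow0$ and $h\to\infty$,
\begin{equation}\label{eq:laws}
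I(\lambda_c+\tau)-I_c\sim K\sqrt\tau,\qquad I_h(\lambda_c)-I_c\sim\frac{K}{\omega h},\qquad H_\ell(\tau)\sim\frac{\pi}{\omega\sqrt\tau},
\end{equation}
the last for every sufficiently small fixed $\ell$. Moreover, with $h=\lfloor t/\sqrt\tau\rfloor$,
\begin{equation}\label{eq:scaling}
\frac{I_h(\lambda_c+\tau)-I_c}{\sqrt\tau}\to K\coth\omega t\quad(t>0),\qquad
\frac{I_h(\lambda_c-\tau)-I_c}{\sqrt\tau}\to K\cot\omega t\quad(0<t<\pi/\omega).
\end{equation}

(b) (Degenerate case.) The quantities $(I(\lambda_c+\tau)-I_c)/\sqrt\tau$, $h(I_h(\lambda_c)-I_c)$ and $\sqrt\tau H_\ell(\tau)$ all tend to $\infty$.
\end{theorem}

In particular, on every regular tree with $q\ge5$ and $d\ge2$, the three quantities in \eqref{eq:laws} are at least of order $\sqrt\tau$, $1/h$ and $1/\sqrt\tau$.

\begin{theorem}\label{thm:nondeg}
The square-root case holds in the following situations.
\begin{enumerate}
\item The tree is $d$-ary, $q\ge q_0$ and $d\ge d_0(q)$, where $q_0$ is an absolute constant.
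\item Let $p^\circ$ be any finitely supported admissible law, for instance that of the $d$-ary tree with $q\ge5$ and $d\ge2$. For every sufficiently large $D$ there is a neighborhood of $p^\circ$ in $\cP_D$ in which every $p$ is admissible and Lebesgue-almost every $p$ is in the square-root case.
\end{enumerate}
\end{theorem}

Theorem \ref{thm:nondeg} does not cover a prescribed small regular tree, such as $q=5$ and $d=2$. We leave the following open.

\begin{conjecture}
The square-root case holds on the $d$-ary tree for all $q\ge5$ and $d\ge2$.
\end{conjecture}

As in \cite{GRP}, the main tool is that BP preserves comparisons between channels. We compare with the critical channel in the degradation order. The distance between two comparable channels can be measured by a single strongly convex function, an idea used to prove uniqueness of BP fixed points in \cite{ACGP,GP}. We choose for this function the leading eigenfunction of linearized BP, which makes the linear term cancel exactly.

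\subsection{Channel comparison lemmas}
Let $\av u=\frac1q\sum_iu_i$ and $\Delta=\{u\in\RR_+^q:\av u=1\}$. Products of vectors are taken coordinatewise. We identify a channel with input $[q]$ with the law $\mu$ of $q$ times its posterior under the uniform prior. This is a probability measure on $\Delta$ with mean $\one$. We write $\mu(f)=\int f\,d\mu$, and call $\mu$ \emph{symmetric} if it is invariant under permutations of the coordinates. The noiseless channel is $\mu_0$. The useless (trivial) channel $\mu_\perp$ is the point mass at $\one$.

Functions on $\Delta$ are extended to the orthant by $f(cu)=cf(u)$; this preserves convexity. Let $Mu=\lambda u+(1-\lambda)\av u\one$. For independent $u_i\sim\mu$ put $W_k=Mu_1\cdots Mu_k$, with $W_0=\one$. By Bayes' rule, the BP operator $F=F_\lambda$ is
\[
F\mu=\sum_kp_k\mu^{(k)},\qquad \mu^{(k)}(f)\eqdef\EE f(W_k).
\]
The channel from the root to depth $h$ is $\mu_h=F^h\mu_0$, and $I_h=\mu_h(\av{u\log u})$.

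\begin{definition}
We write $f\preceq g$ if $g-f$ is convex. A linear functional is \emph{positive} if it is nonnegative on convex functions. We write $\mu\preceq\mu'$ if $\mu'-\mu$ is positive. By Blackwell's theorem this is the degradation order.
\end{definition}

\begin{lemma}\label{lem:mono}
$F_\lambda\mu$ is nondecreasing in $\mu$ and in $\lambda$.
\end{lemma}
\begin{proof}
If $f$ is convex, then so is $u\mapsto f(wMu)$. Its $\mu$-average is a convex function of $\lambda$, which is smallest at $\lambda=0$ by Jensen's inequality. Now change the factors of $W_k$ one at a time.
\end{proof}

Hence $\mu_h$ decreases and converges weakly to a symmetric fixed point of $F$. At $\lambda=\lambda_c$ we call this limit $\mu_c$.

Let $\cC^k$ be $C^k(\Delta)$ modulo affine functions, with norm $\|f\|_k=\max_{2\le j\le k}\sup|D^jf|$. When a representative is needed, we take the one with $f(\one)=0$ and $Df(\one)=0$. A difference $\delta$ of two channels acts on $\cC^k$. We denote its dual norm by $\|\delta\|_{-k}$, and abbreviate $\|\delta\|=\|\delta\|_{-2}$. If $f\in\cC^2$ is strongly convex, then $\pm g\preceq C_f\|g\|_2f$ for every $g\in\cC^2$. Therefore
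\begin{equation}\label{eq:pos}
\|\delta\|\asymp\delta(f)\qquad\text{for all positive }\delta.
\end{equation}
We will use this with $\psi(u)=|u-\one|^2/(q-1)$, among other functions.

Unless stated otherwise, $\lambda$ stays away from $1$, and constants may depend on $q$ and $D$. Every output of $F$ is then supported in a fixed compact subset of the interior of $\Delta$. So there is a smooth strongly convex function $\iota$ on $\Delta$ with $I_h=\mu_h(\iota)$ for all $h\ge1$.

The derivatives of $F$ at a channel $\mu$ are described by
\begin{gather*}
T_kf(u)=\EE f(W_{k-1}Mu),\qquad T=\sum_kkp_kT_k,\qquad \sigma(f)=\partial_\lambda F_\lambda\mu(f),\\
Q(\delta,\delta')(f)=\sum_k\binom k2p_k\,(\delta\otimes\delta')\big[(u,u')\mapsto\EE f(W_{k-2}\,Mu\,Mu')\big].
\end{gather*}

\begin{lemma}\label{lem:exp}
If $\mu$ and $\mu+\delta$ are channels, then
\begin{equation}\label{eq:exp}
\big(F_{\lambda+\tau}(\mu+\delta)-F_\lambda\mu\big)(f)=\delta(Tf)+\tau\sigma(f)+Q(\delta,\delta)(f)+O\big((\|\delta\|^3+|\tau|\|\delta\|+\tau^2)\|f\|_6\big).
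\end{equation}
Here $|\sigma(f)|\le C\|f\|_2$ and $|Q(\delta,\delta')(f)|\le C_j\|\delta\|_{-j}\|\delta'\|\,\|f\|_{j+2}$ for $j\ge2$. Furthermore,
\begin{equation}\label{eq:local}
F\mu(\psi)\le d\lambda^2\mu(\psi)+C'\lambda^4\Big(\sum_kk^2p_k\Big)\mu(\psi)^2,
\end{equation}
where $C'$ does not depend on $p$ or $D$.
\end{lemma}
\begin{proof}
On $\Delta$ we have $Mu=\one+\lambda(u-\one)$ and $(1-\lambda)\one\le Mu\le q\one$. So for $n\le3$, $j\ge2$ and every positive vector $w$,
\begin{equation}\label{eq:kernel}
\big|D^j_{u_1,\dots,u_n}f(w\,Mu_1\cdots Mu_n)\big|\le C_j\lambda^j\av w\|f\|_j .
\end{equation}
Also $\EE\av{W_k}=1$. The $n$th derivative of $s\mapsto F(\mu+s\delta)(f)$ applies $\delta^{\otimes n}$ to an average of such functions, and each factor $\delta$ uses two derivatives. Taylor's formula in $s\in[0,1]$ and in $\lambda$ now gives \eqref{eq:exp}, and the same estimates bound $\sigma$ and $Q$. For \eqref{eq:local}, expand to first order around $\mu_\perp$, where $T\psi=d\lambda^2\psi$, and bound the remainder by \eqref{eq:kernel} with $n=2$ and $j=4$.
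\end{proof}

\section{The linearized recursion}
We need a Perron-Frobenius theorem for $T$ on the cone of convex functions. The argument is in the tradition of transfer operators for random matrix products \cite{GL}, applied here to Hessians.

Call $T$ a \emph{matrix operator} if $Tf(u)=\int f(Au)\,m(dA)$, where $m$ is a measure of bounded mass on matrices $A=\diag(w)M$, with $w$ and $\lambda$ in fixed compact subsets of $(0,\infty)^q$ and $(0,1)$. Linearizations of $F$, and their averages, are of this form. Matrix operators preserve $\preceq$. Hence the norm $\|T^n\|$ of $T^n$ on $\cC^2$ equals $\|T^n\psi\|_2/\|\psi\|_2$.

\begin{lemma}\label{lem:LY}
There is $\kappa<1$ such that for all matrix operators, all $k\ge3$ and all $n\ge1$,
\[
\|T^nf\|_k\le C_k\|T^n\|\big(\|f\|_2+\kappa^n\|f\|_k\big).
\]
\end{lemma}
\begin{proof}
Write $T^nf(u)=\int f(Au)\,m_n(dA)$, where $A$ is a product of $n$ matrices. The rightmost factor of $A$ is $M$, so $\av{Au}\asymp\av{A\one}$ on $\Delta$, uniformly in $n$. Let $\hat Au=Au/\av{Au}$, and let $e_A$ be the diameter of $\hat A\Delta$. By Birkhoff's theorem \cite{Bir}, the positive matrix $M$ strictly contracts Hilbert's projective metric. Positive diagonal matrices preserve that metric, so $e_A\le C\kappa^n$. In
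\[
\hat Au-\hat A\one=\frac{Au-\av{Au}\hat A\one}{\av{Au}}
\]
the numerator is linear and vanishes at $\one$. It follows that $|D\hat A(\one)|\asymp e_A$, and that $|D^j\hat A|\le C_je_A$ for $j\ge1$. By homogeneity,
\begin{equation}\label{eq:hess}
D^2(f\circ A)(u)[\xi,\xi]=\av{Au}\,D^2f(\hat Au)\big[D\hat A(u)\xi,D\hat A(u)\xi\big].
\end{equation}
Taking $f=\psi$ and $u=\one$ gives $\int\av{A\one}e_A^2\,dm_n\le C\|T^n\|$. Differentiating \eqref{eq:hess} gives $\|f\circ A\|_k\le C_k\av{A\one}e_A^2(\|f\|_2+e_A\|f\|_k)$. Integrating over $A$ finishes the proof.
\end{proof}

The next lemma provides irreducibility. We write $\wedge^2A$ for the action of $A$ on bivectors.

\begin{lemma}\label{lem:span}
Let $0<\lambda<1$, let $\mu\ne\mu_\perp$ be a symmetric fixed point, and let $T$ be the linearization at $\mu$. Then the support of $\mu$ is Zariski dense in $\{\av u=1\}$. For every nonzero $\Omega\in\wedge^2\RR^q$, the bivectors $(\wedge^2B)\Omega$ with $B\in\operatorname{supp}m_3$ span $\wedge^2\RR^q$.
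\end{lemma}
\begin{proof}
Let $\Sigma$ be the support. Choose $k\ge2$ with $p_k>0$, and $w$ in the support of $W_{k-2}$. Let $\Psi(u,u')$ be the normalization of $w\,Mu\,Mu'$. Since $\mu$ is a fixed point, $\Psi(\Sigma\times\Sigma)\subset\Sigma$. In logarithmic coordinates modulo constants, multiplication becomes addition. A finite set of at least two real vectors has fewer elements than its sumset. As $M$ is invertible and $|\Sigma|\ge2$, the set $\Sigma$ is infinite.

The real Zariski closure $Z$ of $\Sigma$ therefore has dimension $n\ge1$. It is permutation invariant, and the rational map $\Psi$ sends $Z\times Z$ into $Z$ wherever it is defined. Choose $u\in\Sigma$ that is a nonsingular point of $Z$ of dimension $n$. Let $V\subset\RR^q/\RR\one$ be the $n$-dimensional space of classes $M\xi/Mu$, with $\xi$ tangent to $Z$ at $u$. For a permutation $\pi$, the differential of $\log\Psi$ on $Z\times Z$ at $(u,\pi u)$ has image $V+\pi V$. Its rank is at most $n$, so $\pi V=V$. Permutations act irreducibly on $\RR^q/\RR\one$, and hence $n=q-1$.

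It follows that the monomials $w_iw_j$, $i<j$, are linearly independent on the support of $W_{k-1}$. So the span of $\{\wedge^2A:A\in\operatorname{supp}m\}$ contains $E\wedge^2\!M$ for every $E$ that is diagonal in the basis $e_i\wedge e_j$. Starting from $\Omega$, one step thus produces a basis bivector. Next,
\[
Me_i\wedge Me_j=\lambda^2e_i\wedge e_j+\tfrac{\lambda(1-\lambda)}q(e_i-e_j)\wedge\one
\]
has a nonzero coefficient on every pair that meets $\{i,j\}$. Two more steps therefore produce all basis bivectors.
\end{proof}

\begin{proposition}\label{prop:PF}
In the setting of Lemma \ref{lem:span}, let $\rho=\lim_n\|T^n\|^{1/n}$. Then $\rho>0$. There are a smooth strongly convex $\ph$ with $\|\ph\|_2=1$ and a positive functional $\nu$ on $\cC^2$, both permutation invariant, such that $T\ph=\rho\ph$, $\nu T=\rho\nu$ and $\nu(\ph)=1$. For each $k\ge3$ there is $\kappa_k<1$ with
\begin{equation}\label{eq:gap}
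\|\rho^{-n}T^nf-\nu(f)\ph\|_k\le C_k\kappa_k^n\|f\|_k .
\end{equation}
\end{proposition}
\begin{proof}
We first prove a Harnack inequality: for convex $f\in\cC^3$,
\begin{equation}\label{eq:harnack}
T^{n+3}f\succeq\big(c\|T^nf\|_2-CE_n\big)\psi,\qquad E_n\eqdef\kappa^n\|T^n\|\,\|f\|_3 .
\end{equation}
The formula $J_A(u\wedge\xi)=\av{Au}A\xi-\av{A\xi}Au$ defines a linear map on bivectors, and $D\hat A(u)\xi=J_A(u\wedge\xi)/\av{Au}^2$. Consider the nonnegative quadratic form
\[
N(\Omega)=\int\av{A\one}^{-3}D^2f(\hat A\one)[J_A\Omega,J_A\Omega]\,m_n(dA).
\]
Replacing $D^2f(\hat Au)$ by $D^2f(\hat A\one)$ in \eqref{eq:hess} changes the integral by $O(E_n)$. So for unit tangent vectors $\xi$,
\begin{equation}\label{eq:N}
cN(u\wedge\xi)-CE_n\le D^2T^nf(u)[\xi,\xi]\le CN(u\wedge\xi)+CE_n .
\end{equation}
Now apply \eqref{eq:hess} to $T^3(T^nf)$, and use $\hat Bu\wedge D\hat B(u)\xi=(\wedge^2B)(u\wedge\xi)/\av{Bu}^2$. This gives
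\[
D^2T^{n+3}f(u)[\xi,\xi]\ge c\int N\big((\wedge^2B)(u\wedge\xi)\big)\,m_3(dB)-CE_n\ge c'\tr N-CE_n .
\]
The last step uses Lemma \ref{lem:span} and compactness of the set of pairs $(u,\xi)$. By \eqref{eq:N}, $\tr N\ge c\|T^nf\|_2-CE_n$. This proves \eqref{eq:harnack}.

With $f=\psi$ we get $T^{n+3}\psi\succeq c\|T^n\|\psi$ for large $n$. Iterating gives $\rho^{n+3}\ge c\|T^n\|>0$, while $\|T^n\|\ge\rho^n$ always holds. Let $S=T/\rho$. Then $c\psi\preceq S^n\psi\preceq C\psi$ for large $n$, and by Lemma \ref{lem:LY} the powers of $S$ are bounded on every $\cC^k$. A limit point of the Ces\`aro averages of $S^n\psi$, suitably scaled, is the required $\ph$.

For $f\in\cC^3$ let $\alpha_j$ be the largest $\alpha$ with $S^jf\succeq\alpha\ph$. These numbers increase to a finite limit $\nu(f)$. Applying \eqref{eq:harnack} to the convex function $S^jf-\alpha_j\ph$ yields
\[
\|S^{n+j}f-\alpha_j\ph\|_2\le C(\alpha_{n+j+3}-\alpha_j)+C\kappa^n\|f\|_3 .
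\]
Thus $S^nf\to\nu(f)\ph$ in $\cC^2$. So $\nu$ is linear, positive and $S$-invariant, and it extends to $\cC^2$. Since $T$ commutes with permutations, $\ph$ and $\nu$ are permutation invariant.

The convergence is uniform on the unit ball of $\cC^3$, which is precompact in $\cC^2$. Applying Lemma \ref{lem:LY} to $S^nf-\nu(f)\ph$ then shows that the powers of $S-\ph\otimes\nu$ tend to $0$ in operator norm on $\cC^k$. They therefore decay exponentially.
\end{proof}

At such a fixed point we define the two coefficients
\[
a\eqdef\sigma(\ph),\qquad b\eqdef-Q(\nu,\nu)(\ph).
\]
Since $Mu=\one+\lambda(u-\one)$, we have $\sigma(f)=\lambda^{-1}\int D(Tf)(u)[u-\one]\,d\mu$. By strong convexity,
\begin{equation}\label{eq:apos}
a\ge\rho\lambda^{-1}\big(\mu(\ph)-\ph(\one)\big)>0 .
\end{equation}

\section{The reconstruction threshold}
Suppose that $d\lambda^2<1$. By \eqref{eq:local} there is $\eta_*>0$, locally uniform in $(\lambda,p)$, such that
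\begin{equation}\label{eq:trap}
\mu(\psi)<\eta_*\quad\Longrightarrow\quad F^h\mu\to\mu_\perp .
\end{equation}
This is a form of the robust non-reconstruction theorem of Janson and Mossel \cite{JM}.

\begin{proposition}\label{prop:marg}
If $p$ is admissible, then $0<\lambda_c<1$, $\mu_c\ne\mu_\perp$, and $\rho=1$ at $\mu_c$.
\end{proposition}
\begin{proof}
Admissibility gives $\lambda_c<1$. As $\lambda\to0$ we have $\mu_1\to\mu_\perp$, so \eqref{eq:trap} gives $\lambda_c>0$. For $\lambda$ slightly above $\lambda_c$, \eqref{eq:trap} forces $\mu_h(\psi)\ge\eta_*$ for every $h$. By continuity at fixed $h$, the same holds at $\lambda_c$. Thus $\mu_c\ne\mu_\perp$, and Proposition \ref{prop:PF} applies.

At $\lambda_c$ the numbers $x_h=(\mu_h-\mu_c)(\ph)$ decrease to $0$. They are positive by \eqref{eq:pos}, because $\mu_h$ has finite support and $\mu_c$ does not. By \eqref{eq:pos} and \eqref{eq:exp}, $x_{h+1}=\rho x_h+O(x_h^2)$. Hence $\rho\le1$.

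For $\tau<0$ let $\tilde\mu_h=F_{\lambda_c+\tau}^h\mu_c$. By Lemma \ref{lem:mono} this sequence decreases, and it lies below the sequence $\mu_h$ at $\lambda_c+\tau$. The numbers $y_h=(\mu_c-\tilde\mu_h)(\ph)\ge0$ satisfy
\begin{equation}\label{eq:y}
y_0=0,\qquad y_{h+1}\le\rho y_h+C(|\tau|+y_h^2).
\end{equation}
If $\rho<1$ and $|\tau|$ is small, then $y_h=O(|\tau|)$ for all $h$. Reconstruction would then be possible below $\lambda_c$, a contradiction.
\end{proof}

\begin{remark}
The identity $\rho=1$ is the marginal stability that the physics literature associates with the dynamical transition.
\end{remark}

\section{Asymptotics of mutual information}
In this section $T,\ph,\nu,a,b$ are taken at $\mu_c$. Let $\lambda=\lambda_c+\tau$, where $\tau$ may have either sign, and put
\[
\ep=\sqrt{|\tau|},\qquad\delta_h=\mu_h-\mu_c,\qquad x_h=\delta_h(\ph),\qquad z_h=|x_h|+\ep .
\]
The sequence $x_h$ is nonincreasing. We will use the a priori bound
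\begin{equation}\label{eq:apriori}
\|\delta_h\|\le Cz_h\quad\text{for all }h.
\end{equation}
For $\tau\ge0$ it holds by \eqref{eq:pos}. For $\tau<0$ the channels $\mu_h$ and $\mu_c$ need not be comparable, and we will prove it when $b>0$.

\begin{proposition}\label{prop:scalar}
Consider a range of $\tau$ on which \eqref{eq:apriori} holds with a fixed $C$. For every $\gamma>0$ there are $\eta\in(0,\gamma)$ and $h_1$ with the following property. If $|\tau|$ is small enough, $h\ge h_1$ and $x_h\ge-\eta$, then $|x_h|\le\eta$ and
\begin{align}
\|\delta_h-x_h\nu\|_{-6}&\le\gamma z_h,\label{eq:dir}\\
|x_{h+1}-x_h-a\tau+bx_h^2|&\le\gamma(x_h^2+|\tau|).\label{eq:rec}
\end{align}
For $\tau<0$ the same is true, without any assumption, if $\mu_h$ is replaced by $\tilde\mu_h$.
\end{proposition}
\begin{proof}
We choose first a large $n$, then a small $\eta$, then $h_1$. At $\tau=0$ we have $x_h\to0$. By continuity at fixed depth, we can choose $h_1>n$ so that $x_{h_1-n}\le\eta$ for small $|\tau|$. By monotonicity, $|x_j|\le\eta$ for $h-n\le j\le h$.

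Taking $f=\ph$ in \eqref{eq:exp} gives $|x_{j+1}-x_j|\le Cz_j^2$. So $z_j\le2z_h$ in this range, if $\eta$ and $\ep$ are small. Iterating \eqref{eq:exp} $n$ times and using \eqref{eq:gap}, we get for $\|f\|_6\le1$
\[
\delta_h(f)=\delta_{h-n}(T^nf)+O(nz_h^2)=x_h\nu(f)+O\big((\kappa_6^n+nz_h)z_h\big).
\]
This proves \eqref{eq:dir}, with as small a constant as we like. By Lemma \ref{lem:exp},
\[
|Q(\delta_h,\delta_h)(\ph)+bx_h^2|=|Q(\delta_h-x_h\nu,\delta_h+x_h\nu)(\ph)|\le C\|\delta_h-x_h\nu\|_{-6}\,z_h .
\]
Substituting in \eqref{eq:exp} with $f=\ph$ gives \eqref{eq:rec}. For $\tilde\mu_h\preceq\mu_c$ the bound \eqref{eq:apriori} follows from \eqref{eq:pos}, and the proof is the same.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Proposition \ref{prop:marg} gives $I_c>0$. Since $\iota$ is strongly convex, $\nu(\iota)>0$. By \eqref{eq:dir},
\begin{equation}\label{eq:Ix}
I_h-I_c=\nu(\iota)x_h+O(\gamma z_h).
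\end{equation}

\emph{Above the threshold.} For $\tau>0$ let $h\to\infty$ in \eqref{eq:rec}. We get $|a\tau-bx_\infty^2|\le\gamma(x_\infty^2+\tau)$, where $x_\infty\ge0$. Since $a>0$ and $\gamma$ is arbitrary, $b\ge0$ and $x_\infty/\sqrt\tau\to\sqrt{a/b}\in(0,\infty]$.

\emph{At the threshold.} For $\tau=0$, \eqref{eq:rec} gives $1/x_{h+1}-1/x_h\to b$. Hence $hx_h\to1/b\in(0,\infty]$.

Together with \eqref{eq:Ix}, these limits prove the first two claims of (b) when $b=0$. When $b>0$ they prove the first two claims of \eqref{eq:laws}, with
\[
K=\nu(\iota)\sqrt{a/b},\qquad\omega=\sqrt{ab}.
\]

\emph{Below the threshold, $b=0$.} Apply Proposition \ref{prop:scalar} to $\tilde\mu_h$, with $\gamma<1$. We have $y_{h_1}=O(\ep^2)$. As long as $y_h\le\ep/\sqrt\gamma$, each further step increases $y_h$ by at most $(a+2)\ep^2$. So $y_h\le\ep/\sqrt\gamma$ up to depth $c/(\ep\sqrt\gamma)$, with $c$ independent of $\gamma$. Since $I_h\ge\tilde\mu_h(\iota)\ge I_c-Cy_h$, we conclude that $\ep H_\ell\to\infty$.

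From now on $b>0$.

\emph{The a priori bound for $\tau<0$.} By \eqref{eq:y} with $\rho=1$, we have $y_h\le\ep$ for $h\le h_0\eqdef\lfloor c/\ep\rfloor$. Write $\delta_h=(\mu_h-\tilde\mu_h)-(\mu_c-\tilde\mu_h)$, a difference of positive functionals. By \eqref{eq:pos}, $\|\delta_h\|\le C(x_h+2y_h)$, which gives \eqref{eq:apriori} for $h\le h_0$. Comparison with $\tau=0$ shows that $-\ep\le x_{h_0}\le C/h_0$, and so $\|\delta_{h_0}\|=O(\ep)$. For $h>h_0$ the functional $\delta_{h_0}-\delta_h$ is positive. Hence \eqref{eq:pos} gives \eqref{eq:apriori} for these $h$ too, and also
\begin{equation}\label{eq:fall}
I_h-I_c\le cx_h+C\ep\qquad(h\ge h_0).
\end{equation}

\emph{The scaling functions.} What remains is the classical passage through a saddle-node \cite{PM}. Let $\vartheta_h=\operatorname{arccot}(x_h/\ep)\in(0,\pi)$. Let $h_\eta$ be the first $h$ with $x_h<-\eta$; it is infinite if $\tau>0$. For $h_1\le h<h_\eta$, \eqref{eq:rec} and the mean value theorem give
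\[
\vartheta_{h+1}-\vartheta_h=\ep\big(b\cos^2\vartheta_h-\operatorname{sgn}(\tau)\,a\sin^2\vartheta_h+O(\gamma)\big).
\]
As $\tau\to0$, $x_{h_1}$ has a positive limit, so $\vartheta_{h_1}\to0$. Let $\vartheta(t)$ solve $\vartheta'=b\cos^2\vartheta-\operatorname{sgn}(\tau)a\sin^2\vartheta$ with $\vartheta(0)=0$. By Gronwall's inequality,
\[
|\vartheta_h-\vartheta(h\ep)|\le C_t\gamma+o(1)\qquad\text{for }h_1\le h\le\min(h_\eta,t/\ep).
\]
The function $\cot\vartheta(t)$ equals $\sqrt{a/b}\coth\omega t$ for $\tau>0$, and $\sqrt{a/b}\cot\omega t$ for $\tau<0$. In the second case $\vartheta$ crosses $\pi$ with positive speed at $t=\pi/\omega$. Since $\vartheta_h<\pi$ and $\vartheta_{h_\eta}\to\pi$, we get $\ep h_\eta=\pi/\omega+O(\gamma)+o(1)$. Letting $\gamma\to0$ and using \eqref{eq:Ix} proves \eqref{eq:scaling}.

\emph{The plateau.} By \eqref{eq:scaling} and monotonicity in $h$, $\liminf\ep H_\ell\ge\pi/\omega$. Let $\eta_0$ be the value of $\eta$ in Proposition \ref{prop:scalar} for $\gamma=\min(a,b)/2$. After depth $h_\eta$, each step lowers $x_h$ by at least $b\eta^2/2$ until $x_h<-\eta_0$. The number of such steps is bounded as $\tau\to0$. By \eqref{eq:fall}, $\limsup\ep H_\ell\le\pi/\omega$ whenever $\ell<c\eta_0$.
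\end{proof}

\begin{remark}
The proof applies to any smooth strongly convex function in place of $\iota$, for instance to the $\chi^2$-information. Only $K$ changes. The probability of error corresponds to a non-smooth function and is not covered.
\end{remark}

\section{Nondegeneracy via Gaussian approximation}
We now prove the first part of Theorem \ref{thm:nondeg}. Following Sly \cite{Sly}, we approximate one step of BP at large degree by a Gaussian channel. In addition we need the coefficient $b$ to converge.

Let $Z_1,\dots,Z_q$ be independent standard Gaussians. Let $G_s$ be the vector with coordinates $\exp(\sqrt sZ_i-s/2)$, and put $g(s)=\EE\psi(G_s)$. This is the value of $\psi$ on the channel $i\mapsto\sqrt s\,e_i+Z$. So $g$ is nondecreasing and at most $q$. The operator $\mathcal Gf(w)=\frac12\sum_iw_i^2\partial_i^2f(w)$ generates geometric Brownian motion and preserves smooth homogeneous functions. Hence $g^{(j)}(s)=\EE\,\mathcal G^j\psi(G_s)$, and in particular $g'(0)=1$. Let $R=\sup_{s>0}g(s)/s$.

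\begin{proposition}\label{prop:larged}
Fix $q$. Suppose that $R>1$, and that $g''(s)<0$ whenever $s>0$ and $g(s)=Rs$. Then for all large $d$, the $d$-ary tree is admissible and has $b>0$.
\end{proposition}
\begin{proof}
In this proof, constants do not depend on $d$. A symmetric channel $\mu$ has covariance $\mu(\psi)\Pi$, where $\Pi$ is the orthogonal projection onto $\one^\perp$. Suppose that $d\to\infty$, $d\lambda^2\le1$, $d\lambda^2\mu(\psi)\to s$ and $k=d-O(1)$. Apply the central limit theorem to $\ln W_k=\sum_i\ln(\one+\lambda(u_i-\one))$. Since $W_k$ has bounded second moments, we obtain
\begin{equation}\label{eq:clt}
\EE f(W_k)\to\EE f(G_s)\qquad\text{for all continuous }f\text{ on }\Delta.
\end{equation}
Here we used that $G_s$ differs from the limit of $W_k$ by an independent scalar factor of mean one, which has no effect on homogeneous functions. Thus $F\mu(\psi)=g(d\lambda^2\mu(\psi))+o(1)$, uniformly in symmetric $\mu$.

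Let $s$ attain $R$, and let $d\lambda^2=\theta\in(1/R,1)$. For large $d$, the inequality $\mu(\psi)\ge s/\theta$ implies $F\mu(\psi)\ge Rs-o(1)>s/\theta$. The inequality holds for $\mu_0$, so reconstruction is possible. Hence $\limsup d\lambda_c^2\le1/R<1$. By \eqref{eq:local}, $\mu_c(\psi)$ stays bounded away from $0$. Pass to any subsequence along which $d\lambda_c^2\to\theta$ and $\mu_c(\psi)\to y$. Then $0<y=g(\theta y)\le R\theta y\le y$. So $\theta=1/R$, and $s_*=\theta y$ attains $R$.

Scaling $\ph$ does not change the sign of $b$, so suppose that $\|\ph\|_5=1$. By \eqref{eq:kernel}, $D^j\ph=D^jT\ph=O(d\lambda_c^j)\to0$ for $j=3,4,5$. By symmetry, $D^2\ph(\one)$ is a multiple of $D^2\psi$. After another scaling we therefore have $\ph\to\psi$ in $\cC^5$. Since $\nu$ is positive and $\nu(\ph)=1$, the norm $\|\nu\|$ is bounded and $\nu(\psi)\to1$. By symmetry, $\nu\big((u-\one)(u-\one)^{\mathsf T}\big)=\nu(\psi)\Pi$.

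Let $\Gamma(v,v')=\EE\ph(W_{d-2}vv')$. By \eqref{eq:kernel},
\[
D_u^2D_{u'}^2\,\Gamma(Mu,Mu')=\lambda_c^4\big(D_v^2D_{v'}^2\Gamma(\one,\one)+O(\lambda_c)\big).
\]
The Hessian at $\one$ of a homogeneous function annihilates $\one$, so contracting it with $\Pi$ gives its trace. Using \eqref{eq:clt}, we conclude that
\[
-b=\binom d2\lambda_c^4\big(\EE\,\mathcal G^2\psi(W_{d-2})+o(1)\big)\to\frac{g''(s_*)}{2R^2}<0.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:largeq}
The hypotheses of Proposition \ref{prop:larged} hold for all large $q$.
\end{proposition}
\begin{proof}
Put $r=\sqrt s$ and $r_0=\sqrt{2\ln q}$. Let $P(r)$ be the expected posterior probability of the true input of the Gaussian channel. Then $g=\frac{q^2}{q-1}(P-1/q)$, so we must study the maximizers of $(P-1/q)/r^2$.

Let $S=\sum_{j\ge2}e^{rZ_j}$, let $\Lambda$ be an independent standard logistic variable, and let $\Phi$ be the Gaussian distribution function. Then
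\[
P(r)=\EE\frac{e^{r^2+rZ_1}}{e^{r^2+rZ_1}+S}=\PP[\Lambda<r^2+rZ_1-\ln S]=\EE\,\Phi(Y),\qquad Y\eqdef r-\frac{\ln S+\Lambda}r .
\]
For $r\ge r_0$ let $\mathcal E$ be the event that $|\Lambda|\le r$ and $r^{-1}\ln S\le r_0+1$. On $\mathcal E$ we have $Y\ge r-r_0-2$. The quantity $r^{-1}\ln S$ is nonincreasing in $r$, so Markov's inequality at $r_0$ gives $\PP[\mathcal E^c]\le3e^{-r_0}$.

We first locate the maximizers. At $r=r_0+\sqrt{r_0}$ we have $P\to1$ as $q\to\infty$. The supremum is therefore at least $(1-o(1))/r_0^2$. In particular $R>1$, and every maximizer has $r\le2r_0$.

By convexity of the $\chi^2$-divergence, $qP-1$ is at most the divergence between two rows of the channel, which is $e^{2r^2}-1$. So $(P-1/q)/r^2\le2q^{-5/9}$ for $r\le r_0/3$. For $r\ge r_0/3$ we use $r^{-1}\ln S\ge\max_{j\ge2}Z_j$ and the fact that $\max_{j\ge2}Z_j-r_0\to0$ in probability. This gives $P(r)\le\Phi(r-r_0)+o(1)$, uniformly in $r$. Thus $(P-1/q)/r^2\le(\Phi(3)+o(1))/r_0^2$ for all $r\le r_0+3$.

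Every maximizer therefore lies in $[r_0+3,2r_0]$ and has $P-1/q\ge1/2$. The first-order condition gives $P'(r)=2(P-1/q)/r\ge1/r$.

Now let $\mathcal H\in[0,r_0^2/2]$ be the entropy, in nats, of the weights $e^{rZ_j}/S$. It is nonincreasing in $r$. Differentiating $Y$ gives
\[
Y'=1+\frac{\mathcal H+\Lambda}{r^2},\qquad Y''=\frac{\mathcal H'}{r^2}-\frac{2(\mathcal H+\Lambda)}{r^3}\le\frac{2|\Lambda|}{r^3}.
\]
Let $r\in[r_0+3,2r_0]$. On $\mathcal E$ we have $Y\ge1$ and $Y'\ge1/2$, and hence $YY'^2\ge Y'/2$. Everywhere $|Y'|\le2+|\Lambda|$, and $\Phi'(y)(1+|y|)$ is bounded. Therefore
\[
P''+\tfrac12P'=\EE\big[\Phi'(Y)\big(Y''-YY'^2+\tfrac12Y'\big)\big]\le Cr^{-3}+C\,\EE\big[(1+\Lambda^2)1_{\mathcal E^c}\big]\le C'r^{-3}.
\]
At a maximizer this gives $P''<0$ for large $q$. So $d^2P/ds^2=(P''-P'/r)/(4r^2)<0$ there.
\end{proof}

\section{Nondegeneracy via perturbation of the tree}
It remains to prove the second part of Theorem \ref{thm:nondeg}. The idea is that when $b=0$, moving the fixed point along $\nu$ does not change $\rho$ to first order. Adding vertices of a suitable degree does change it. Since $\rho=1$ at every threshold, degeneracy cannot persist on a set of positive measure.

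\begin{lemma}\label{lem:cont}
The admissible laws form an open subset of $\cP_D$, on which $\lambda_c$ is continuous.
\end{lemma}
\begin{proof}
Let $p$ be admissible. By \eqref{eq:trap} and continuity at fixed depth, non-reconstruction at any $\lambda<\lambda_c(p)$ persists for $p'$ near $p$.

For the other direction, fix a small $\eta>0$. Nearby laws satisfy $p'\ge(1-\eta)p$. Let $\mu'$ be the image of $\mu_c$ under $u\mapsto(1-\eta)u+\eta\one$, and let $F'$ be the BP operator for $p'$ and $\lambda_c(p)/(1-\eta)$. Then
\[
F'\mu'\succeq(1-\eta)\mu_c+\eta\mu_\perp\succeq\mu'.
\]
So all iterates $F'^h\mu_0$ dominate $\mu'\ne\mu_\perp$, and $\lambda_c(p')\le\lambda_c(p)/(1-\eta)$.
\end{proof}

Let $\cB$ be the set of pairs $(p,\mu)$ such that $p\in\cP_D$ is admissible and $\mu$ is a nontrivial symmetric fixed point at $\lambda_c(p)$ with $\rho=1$ and $b=0$. We give channels the weak topology, which is metrized by $\|\cdot\|_{-3}$. It suffices to show that the projection of $\cB$ to $\cP_D$ is null near $p^\circ$.

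At a point of $\cB$, let $\chi$ be the smooth function defined by $\delta(\chi)=2Q(\delta,\nu)(\ph)$. Then $\nu(\chi)=-2b=0$, so $\sum_nT^n\chi$ converges in every $\cC^k$. By \eqref{eq:apos} we can add a multiple of $\ph$ to this sum to obtain a smooth $\zeta$ with
\begin{equation}\label{eq:zeta}
\zeta-T\zeta=\chi,\qquad\sigma(\zeta)+\nu\big((\partial_\lambda T)\ph\big)=0 .
\end{equation}
For every $k\ge1$ define
\[
c_k=(\mu^{(k)}-\mu_\perp)(\zeta)+k\,\nu(T_k\ph).
\]

\begin{lemma}\label{lem:trans}
At every point of $\cB$, some $c_k$ is nonzero.
\end{lemma}
\begin{proof}
Let $v_k=(\mu_0-\mu^{(k)})(\psi)>0$, which is a multiple of the mean square error of $\mu^{(k)}$. This channel consists of $k$ independent uses of $\mu^{(1)}$. The rows of $\mu^{(1)}$ are distinct, because it is symmetric and nontrivial. So $v_k$ decays exponentially.

Let $A=\diag(w)M$. By \eqref{eq:hess}, uniformly over all positive $w$,
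\[
D^2(\psi\circ A)(u)[\xi,\xi]\asymp\frac{|Au\wedge A\xi|^2}{\av w^3}=\sum_{i<j}\frac{w_i^2w_j^2}{\av w^3}(Mu\wedge M\xi)_{ij}^2 .
\]
For $w=W_{k-1}$ the mean of $w_i^2w_j^2/\av w^3$ is the same for all pairs. Hence the smallest and the largest values of the Hessian of $T_k\psi$ are comparable, uniformly in $k$. It follows that
\[
\nu(T_k\ph)\asymp(\mu-\mu_\perp)(T_k\psi)=v_{k-1}-v_k .
\]
Suppose that all $c_k$ vanish. Letting $k\to\infty$ gives $(\mu_0-\mu_\perp)(\zeta)=0$. Then $k\nu(T_k\ph)=(\mu_0-\mu^{(k)})(\zeta)\le Cv_k$ by \eqref{eq:pos}. Thus $v_{k-1}\le(1+C'/k)v_k$, and $v_k$ decays at most polynomially. This is a contradiction.
\end{proof}

The next lemma is a stability argument of Keller-Liverani type \cite{KL}.

\begin{lemma}\label{lem:stab}
The part of $\cB$ over a compact set of admissible laws is compact. The objects $\ph$, $\nu$ (in the weak-$*$ topology) and $c_k$ are continuous on $\cB$. Each point of $\cB$, with eigenfunction $\ph$, has a neighborhood in which any two points satisfy
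\begin{equation}\label{eq:lip}
\|\mu'-\mu''\|_{-3}\le C\big(|(\mu'-\mu'')(\ph)|+e\big),\qquad e\eqdef|p'-p''|+|\lambda_c(p')-\lambda_c(p'')| .
\end{equation}
\end{lemma}
\begin{proof}
Let points $(p',\mu')$ of $\cB$ converge to $(p,\mu)$, with $p$ admissible. By Lemma \ref{lem:cont} and \eqref{eq:trap}, $\mu$ is a nontrivial symmetric fixed point at $\lambda_c(p)$. The linearizations satisfy $T'\to T$ in norm as operators from $\cC^{k+1}$ to $\cC^k$. So $T'\ph$ lies between $(\rho-o(1))\ph$ and $(\rho+o(1))\ph$, which forces $\rho=1$.

Now let $T'$ be any matrix operator tending to $T$ in this sense. For fixed $n$ we eventually have $\|T'^n\|\le C$, with $C$ independent of $n$, and $\|T'^nf-T^nf\|_2\le o(1)\|f\|_3$. Applying Lemma \ref{lem:LY} twice, together with \eqref{eq:gap}, gives
\begin{equation}\label{eq:stab}
\|T'^{2n}f\|_k\le C_k|\nu(f)|+C_k\big(\kappa^n+\kappa_3^n+o(1)\big)\|f\|_k\qquad(k\ge3).
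\end{equation}
Fix a large $n$. By \eqref{eq:stab}, the eigenfunctions $\ph'$ are bounded in each $\cC^k$. Their limit points are convex, normalized and fixed by $T$, so $\ph'\to\ph$ in each $\cC^k$. The functionals $\nu'$ are then bounded by \eqref{eq:pos}, and their weak-$*$ limit points are $T$-invariant. Hence $\nu'\to\nu$, uniformly on the unit ball of $\cC^3$. It follows that $b=0$ at the limit, which proves compactness.

By \eqref{eq:stab}, $T'^{2n}$ has norm at most $1/2$ on $\ker\nu'\subset\cC^k$. So the series defining $\zeta$ converges locally uniformly on $\cB$, and $c_k$ is continuous.

Finally let $\delta=\mu'-\mu''$. Subtracting the two fixed point equations gives
\begin{equation}\label{eq:secant}
\delta(f)=\delta(\bar Tf)+(F'\mu''-F''\mu'')(f).
\end{equation}
Here $F',F''$ are the two BP operators, and $\bar T$ is the average of the linearizations of $F'$ along the segment from $\mu''$ to $\mu'$. The last term is $O(e\|f\|_2)$. Iterate $2n$ times and apply \eqref{eq:stab} to $\bar T$. For $\nu(f)=0$ we get $|\delta(f)|\le(\gamma\|\delta\|_{-3}+C_ne)\|f\|_3$, where $\gamma$ is as small as we like. Splitting a general $f$ as $\nu(f)\ph+(f-\nu(f)\ph)$ proves \eqref{eq:lip}.
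\end{proof}

\begin{proposition}\label{prop:sard}
Suppose that $c_k\ne0$ at a point of $\cB$, for some $k\le D$. Then this point has a neighborhood in $\cB$ whose projection to $\cP_D$ is null.
\end{proposition}
\begin{proof}
Take a compact neighborhood on which $c_k\ne0$ and \eqref{eq:lip} holds. Write $x$ for the real coordinate $\mu\mapsto\mu(\ph)$ that appears in \eqref{eq:lip}. Fix a line in $\cP_D$ along which mass moves from degree $0$ to degree $k$, and parametrize it by $t=p_k$. Let $E$ be the part of the neighborhood over this line. By Fubini's theorem it suffices to show that $t(E)$ is null.

Use the distance $\varrho=\|\mu'-\mu''\|_{-3}+e$ on $E$. Let $(p^j,\mu^j)$ converge in $E$ to $(p,\mu)$, at distances $\varrho_j>0$. In this paragraph $T,\ph,\nu,\zeta$ refer to $(p,\mu)$. Along a subsequence, the increments of $\mu$, $\lambda_c$ and $t$, divided by $\varrho_j$, converge to limits $\delta$, $\alpha$ and $\beta$. The first convergence is weak-$*$ in the dual of $\cC^3$. Passing to the limit in \eqref{eq:secant} gives, for smooth $f$,
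\begin{equation}\label{eq:lin}
\delta(f-Tf)=\alpha\sigma(f)+\beta(\mu^{(k)}-\mu_\perp)(f).
\end{equation}
Let $T_{(j)}$ and $\nu_{(j)}$ belong to the $j$th point. Both leading eigenvalues equal $1$, so $\nu_{(j)}\big((T_{(j)}-T)\ph\big)=0$. Since $\ph$ is smooth, $(T_{(j)}-T)\ph/\varrho_j$ converges in $\cC^2$ to the derivative of $T\ph$ in the direction $(\delta,\alpha,\beta)$. As $\nu_{(j)}\to\nu$, we obtain
\[
\delta(\chi)+\alpha\,\nu\big((\partial_\lambda T)\ph\big)+\beta k\,\nu(T_k\ph)=0 .
\]
By \eqref{eq:zeta} and \eqref{eq:lin} with $f=\zeta$, this reads $\beta c_k=0$. So $\beta=0$. Then \eqref{eq:lin} with $f=\ph$ gives $\alpha=0$.

We have shown that $e=o(\varrho)$ at every point of $E$. By \eqref{eq:lip}, each point of $E$ therefore has a radius $1/n$ within which its distance to any other point is at most $C'$ times the increment of $x$. Sort the points by $n$, and cut each class into countably many pieces of diameter less than $1/n$. On each piece, $x$ is injective with a Lipschitz inverse. So $t$ is a function of $x$ on a subset of $\RR$, with derivative zero at every non-isolated point. The image of such a function is null.
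\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nondeg}]
The first part follows from Propositions \ref{prop:larged} and \ref{prop:largeq}.

For the second part, consider the fiber of $\cB$ over $p^\circ$. It is compact, possibly empty, and neither it nor the numbers $c_k$ on it depend on $D$. By Lemmas \ref{lem:trans} and \ref{lem:stab}, there is $D_0$ such that at each point of the fiber some $c_k$ with $k\le D_0$ is nonzero. Take any $D\ge D_0$ with $p^\circ\in\cP_D$. Cover the fiber by finitely many neighborhoods from Proposition \ref{prop:sard}. By compactness, they contain every point of $\cB$ whose law $p$ is close enough to $p^\circ$. All such laws are admissible by Lemma \ref{lem:cont}, and for almost all of them $(p,\mu_c)\notin\cB$. Since $\rho=1$ and $b\ge0$ at $\mu_c$, this means that $b>0$.
\end{proof}

\end{document}
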